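\documentclass{article}
\usepackage{lmodern}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\tp}{^{\intercal}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\BN}{BN}

\begin{document}
\title{Batch normalization improves initialization\\ exponentially in the depth}
\author{Claude}
\date{Autonomous unpublished manuscript}
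\maketitle

\begin{abstract}
One proposed reason for the success of batch normalization is that it brings the optimal weights closer to the initial ones. Santurkar et al.\ (2018) stated an inequality to this effect, and Dannemann and Junike (2025) refuted it with a single neuron. We answer the question for deep ReLU networks with Gaussian initialization. Consider $n$ distinct inputs, where $n$ exceeds an absolute constant, and a batch-normalized network of large depth $L$. Its width may be logarithmic in $L$. We prove that, with high probability, every bounded label vector is fitted exactly by weights within distance $\exp(-L/(13\sqrt n))$ of the initialization. It suffices to change $3n$ prescribed weights, and a single weight fits all labels up to an exponentially small error. Without normalization, the distance to an exact fit is at least an inverse polynomial in the size of the network. Hence the disputed inequality holds for the zero-loss optima of deep random networks, with an exponential factor to spare.\\
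\textbf{Keywords:} deep neural network, batch normalization, random initialization, interpolation
\end{abstract}

\section{Introduction}

The training of a neural network starts from random weights and searches for weights that fit a learning set. The distance between the two is a basic measure of the quality of the starting point, familiar from the convergence bounds of convex optimization.

Batch normalization (BN), see \cite{IS}, standardizes every neuron over a batch of samples and is part of many successful architectures. In an influential attempt to explain this success, Santurkar, Tsipras, Ilyas and Madry \cite[Lemma 4.5]{Santurkar} asserted that BN shortens the distance from the initialization to the closest optimum. Dannemann and Junike \cite{DJ} showed that the lemma is false as stated. Their network is one linear neuron, started at its optimum. This leaves open what happens in the networks for which BN was invented, which are deep, nonlinear and randomly initialized.

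We prove that in such networks BN does shorten the distance, by a factor exponential in the depth. The outputs produced by an exponentially small cube around the initialization cover all bounded label vectors. Without BN, the corresponding distance is at least an inverse polynomial. The theorem concerns finite networks with ReLU activations, and BN includes both centering and rescaling. The inputs enter only through the ratio of their largest to their smallest distance.

The mechanism is sensitive dependence on the weights, an idea with a long history. Poole et al.\ \cite{Poole} describe weight chaos in infinitely wide networks, and \cite{XPS} computes the exponential growth of the tangent kernel in the chaotic phase. The closest work for BN is by Yang et al.\ \cite{Yang}. They derive exploding gradients at infinite width, assuming that the Gram matrix of the batch converges to a symmetric fixed point. Soleymani et al.\ \cite{Soleymani} obtain exponentially large Lipschitz constants for specially chosen weights. Results on random BN networks of finite width and large depth use linear activations \cite{DJB,Meterez}, omit the rescaling \cite{Nachum}, or assume geometric ergodicity \cite{JDB}. None of these works locates an optimum. A large derivative does not suffice for that, since the linear approximation may break down long before the output reaches the labels. In other directions, \cite{BB} argues that BN aligns the initial network with the data, \cite{GRP} proves that the normalization parameters of a random network are expressive when they may be changed freely, and \cite{Piantadosi} fits arbitrary data with one parameter of a hand-made chaotic map.

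Section \ref{sec:def} defines the networks and Section \ref{sec:main} states the results. The main theorem is proved in three steps in Sections \ref{sec:one}--\ref{sec:cover}. Section \ref{sec:plain} treats the network without BN.

\section{Deep networks with and without batch normalization}\label{sec:def}

The Euclidean norm of a vector is $|\cdot|$. The operator and Frobenius norms of a matrix are $\|\cdot\|$ and $\|\cdot\|_F$. The ReLU $z\mapsto z_+=\max(z,0)$ acts entrywise. Let $\one=(1,\dots,1)\tp\in\R^n$, and let $G=I-\frac1n\one\one\tp$ be the projection onto $\R^n_0=\one^\perp$.

\begin{defn}
A \emph{learning set} consists of a matrix $X\in\R^{p\times n}$ with distinct columns $x_1,\dots,x_n$ and a vector of \emph{labels} $y\in\R^n$. The \emph{aspect ratio} of $X$ is $\max_{i\ne j}|x_i-x_j|/\min_{i\ne j}|x_i-x_j|$.
\end{defn}

As in the example of \cite{DJ}, the whole learning set forms one batch, there are no biases, and the scale and shift parameters of BN are fixed at $1$ and $0$.

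\begin{defn}
Let the entries of $z\in\R^n$ have mean $\mu$ and standard deviation $\sigma>0$. The \emph{batch normalization} of $z$ is
\[
\BN(z)=\frac{z-\mu\one}{\sigma}=\sqrt n\,\frac{Gz}{|Gz|}.
\]
A matrix with $n$ columns is normalized row by row.
\end{defn}

\begin{defn}
A network of \emph{width} $d$ and \emph{depth} $L$ has the parameter vector $\Theta=(W_1,\dots,W_L,a)$, where $W_1\in\R^{d\times p}$, $W_2,\dots,W_L\in\R^{d\times d}$ and $a\in\R^d$. Put $c_1=\sqrt{2/p}$ and $c_l=\sqrt{2/d}$ for $l\ge2$. Starting from $A_0=\widehat A_0=X$, let
\[
A_l=(c_lW_lA_{l-1})_+,\qquad \widehat A_l=\big(\BN(c_lW_l\widehat A_{l-1})\big)_+ .
\]
The outputs of the \emph{standard network} and of the \emph{BN network} are the vectors
\[
f(\Theta)=c_{L+1}A_L\tp a\in\R^n,\qquad \widehat f(\Theta)=c_{L+1}\widehat A_L\tp a\in\R^n .
\]
The \emph{initialization} $\Theta_0$ has independent standard Gaussian entries.
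\end{defn}

\begin{rem}
The weights $c_lW_l$ follow the initialization of \cite{He}, and we measure distances in units of their initial standard deviation. The map $\widehat f$ is defined and continuous on the open set where no batch variance vanishes. This set contains $\Theta_0$ almost surely. Parameters with output $y$ are global optima of the squared loss. The standard network has such parameters if $d\ge n$ and no two inputs are parallel: choose $W_1$ so that $A_1$ has rank $n$, and let $c_lW_l=I$ for $l\geq2$.
\end{rem}

\section{Main result: BN improves initialization}\label{sec:main}

Let $\Theta^*$ and $\widehat\Theta^*$ be the closest optima of the standard network and of the BN network. In our notation, the inequality asserted in \cite[Lemma 4.5]{Santurkar} and refuted in \cite{DJ} reads
\begin{equation}\label{eq:claim}
|\Theta_0-\widehat\Theta^*|^2\le|\Theta_0-\Theta^*|^2-\frac{\big(|\Theta^*|^2-\langle\Theta^*,\Theta_0\rangle\big)^2}{|\Theta^*|^2}
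\qquad\text{if }\langle\Theta_0,\Theta^*\rangle>0 .
\end{equation}
It was formulated for the local optima of one layer and for every initialization. We study it for the zero-loss optima of the whole network and for a random initialization. The first theorem bounds the left-hand side.

\begin{thm}\label{thm:main}
There are absolute constants $n_0$ and $C_0$ with the following property. Let $N\ge n\ge n_0$, let $X$ have aspect ratio at most $N$, and let $d,L\ge3$ satisfy
\begin{equation}\label{eq:size}
d\ge N^{C_0}\log L,\qquad L\ge N^{C_0}\log d .
\end{equation}
Fix a layer $\ell\in[L/4,L/2]$ and $k$ positions in different rows of $W_\ell$. For $t\in\R^k$, let $\Theta(t)$ be obtained from $\Theta_0$ by adding $t_1,\dots,t_k$ to these $k$ weights. Put
\[
r=\exp\big(-L/(12\sqrt n)\big).
\]
Then each of the following holds with probability at least $1-1/N$.
\begin{enumerate}
\item[(a)] If $k=3n$, then for every $y\in[-N,N]^n$ there is a $t\in[-r,r]^k$ with $\widehat f(\Theta(t))=y$.
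\item[(b)] If $k=1$, then for every $y\in[-N,N]^n$ there is a $t\in[-r,r]$ with
\[
|\widehat f(\Theta(t))-y|\le\exp\big(-L/(1000\,n^{3/2})\big).
\]
\end{enumerate}
\end{thm}

The events do not depend on $y$. In particular, exponentially small changes of one weight realize all $2^n$ classifications of the inputs. Condition \eqref{eq:size} allows the depth to be exponential in the width. The second theorem bounds the right-hand side of \eqref{eq:claim}.

\begin{thm}\label{thm:plain}
There is an absolute constant $C_1$ with the following property. Fix a learning set with $n\ge2$, let $N\ge2$ and let $d\ge C_1\log(NL)$. With probability at least $1-1/N$, every $\Theta$ with
\[
|\Theta-\Theta_0|\le(NdL)^{-C_1}
\]
satisfies $f(\Theta)\ne y$. If $y$ has entries of both signs, then moreover $f(\Theta)$ is not a positive multiple of $y$.
\end{thm}

\begin{cor}\label{cor}
In the setting of Theorem \ref{thm:main}, fix $y\in[-N,N]^n$ with entries of both signs. With probability at least $1-2/N$ there is a $\widehat\Theta^*$ with
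\[
\widehat f(\widehat\Theta^*)=y,\qquad|\Theta_0-\widehat\Theta^*|\le\exp\big(-L/(13\sqrt n)\big),
\]
such that \eqref{eq:claim} holds for every $\Theta^*$ with $f(\Theta^*)=y$. It even holds with the right-hand side multiplied by $\exp(-L/(13\sqrt n))$.
\end{cor}

\begin{proof}
Theorem \ref{thm:main}(a) gives $\widehat\Theta^*$ at distance at most $\sqrt{3n}\,r$. The right-hand side of \eqref{eq:claim} equals $|\Theta_0-s\Theta^*|^2$ with $s=\langle\Theta_0,\Theta^*\rangle/|\Theta^*|^2>0$. Since $f(s\Theta^*)=s^{L+1}y$, it is at least $(NdL)^{-2C_1}$ by Theorem \ref{thm:plain}. For large $C_0$, \eqref{eq:size} gives $\sqrt{3n}\,r\le\exp(-L/(13\sqrt n))\le(NdL)^{-2C_1}$.
\end{proof}

\begin{rem}
The constants $n_0$ and $C_0$ from our proof are large, and small batches are not covered. Like \eqref{eq:claim}, the results concern distances. They do not show that gradient descent finds the nearby optimum, or that this optimum generalizes. Indeed, by Theorem \ref{thm:main}(a) the same small cube contains an exact fit of every wrong labeling.
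\end{rem}

The proof of Theorem \ref{thm:main} goes as follows. First, the Gram matrix of the batch becomes and stays well conditioned. Second, the representations for two values of $t$ move apart at an exponential rate in all $n$ directions. Since there are far too many pairs for a union bound, we control negative moments of their distance. Third, a Fourier argument shows that the Gaussian output layer maps such a family of representations onto a set containing a large ball.

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line. They do not depend on $n_0$ or $C_0$, which are taken sufficiently large at the end, in this order. An event has \emph{overwhelming probability} if its probability is at least $1-\exp(-d/N^C)$. By \eqref{eq:size}, any $CL$ such events hold together with probability at least $1-N^{-4}$.

\section{First step: the batch stays well conditioned}\label{sec:one}

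For $z\in\R^n_0\setminus\{0\}$ define
\[
u=\frac z{|z|},\quad h=u_+,\quad D=\operatorname{diag}(1_{z_i>0}),\quad P=G-uu\tp,\quad\chi=\min\{3,|z|^{-2}\},
\]
and put $h(0)=0$. If no coordinate of $z$ vanishes, the derivative of $h$ at $z$ is $DP/|z|$. We also have
\begin{equation}\label{eq:basic}
|h(z)-h(z')|\le\frac{2|z-z'|}{|z|},\qquad \bar h:=\frac1n\sum_ih_i=\frac{|u|_1}{2n}\ge\frac1{2n},\qquad|Gh|\ge\frac1{2n}.
\end{equation}
Here $|\cdot|_1$ is the $\ell^1$ norm. The last bound holds because some coordinate of $h$ is zero.

A \emph{state} is a positive semidefinite $n\times n$ matrix $\Sigma$ with $\Sigma\one=0$ and $\tr\Sigma=1$. Its smallest eigenvalue on $\R^n_0$ is $\lambda(\Sigma)$. For $z\sim\mathcal N(0,\Sigma)$ put
\[
\kappa=\E\chi,\quad\tau=\E|Gh|^2,\quad\Sigma^+=\tau^{-1}\E[Ghh\tp G],\quad\T(\Delta)=\E[\chi\,DP\Delta PD].
\]

Let $Y_0=XG/\|XG\|_F$. Given $Y_{l-1}$, let $z_1,\dots,z_d$ be the rows of $Z_l=W_lY_{l-1}$, let $H_l$ have the rows $h(z_j)/\sqrt d$, and put
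\[
\tau_l=\|H_lG\|_F^2\in[\tfrac1{4n^2},1],\qquad Y_l=H_lG/\sqrt{\tau_l},\qquad\Sigma_l=Y_l\tp Y_l .
\]
Put also $\Sigma_0=Y_0\tp Y_0$. Since BN is scale invariant,
\begin{equation}\label{eq:output}
\widehat A_l=\sqrt{nd}\,H_l,\qquad\widehat f=\sqrt{2n}\,H_L\tp a .
\end{equation}
Given the first $l$ layers, the rows of $Z_{l+1}$ are independent with law $\mathcal N(0,\Sigma_l)$.

The first lemma is the source of all expansion. It shows that the ratio $\kappa/(2\tau)$ exceeds one for every state. Rescaling produces a gain if the spectrum of $\Sigma$ is concentrated, and centering produces a gain if it is spread out.

\begin{lem}\label{lem:gain}
Every state satisfies
\[
\frac14\le\tau\le\frac12,\qquad\frac{\kappa}{2\tau}\ge1+\frac3{5\sqrt n},\qquad\Sigma^+\succeq\frac16\Sigma .
\]
There is an absolute constant $\varrho_*>0$ such that $\lambda(\Sigma^+)\ge\min\{\frac1{12},50\lambda(\Sigma)\}$ whenever $\|\Sigma\|\ge1-\varrho_*$.
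\end{lem}

\begin{proof}
Let $F=\tr\Sigma^2$ and $x=|z|^2$. Then $\E x=1$, $\E(x-1)^2=2F$ and $\E(x-1)^3=8\tr\Sigma^3\le8F$. We have
\[
\chi\ge\frac{3-x}{1+x}=2-x+\frac{(x-1)^2}{x+1}.
\]
By Cauchy--Schwarz, $\kappa\ge1+(2F)^2/\E[(x-1)^2(x+1)]\ge1+F/3$. The symmetry $z\mapsto-z$ gives $2\tau=1-\E|u|_1^2/(2n)\in[\frac12,1]$. By Cauchy--Schwarz and H\"older,
\[
\E|u|_1^2\ge(\E|z|_1)^2=\frac2\pi\Big(\sum_i\Sigma_{ii}^{1/2}\Big)^2\ge\frac{2}{\pi\sum_i\Sigma_{ii}^2}\ge\frac2{\pi F}.
\]
Hence $\kappa/(2\tau)\ge1+F/3+1/(\pi nF)\ge1+2/\sqrt{3\pi n}\ge1+3/(5\sqrt n)$.

The odd part of $z\mapsto Gh$ is $u/2$, so $\Sigma^+\succeq\frac12\E[uu\tp]$. Let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of $\Sigma$. In the same eigenbasis, $\E[uu\tp]$ is diagonal with entries $\lambda_i\E[\gamma_i^2/\sum_j\lambda_j\gamma_j^2]$, where the $\gamma_j$ are independent standard Gaussians. By Jensen's inequality for the measure with density $\gamma_i^2$, the expectation is at least $1/(1+2\lambda_i)\ge1/3$. If $\lambda_1\ge1-\varrho_*$ and $i\ge2$, the same argument given $\gamma_1$ bounds it below by $\E(\gamma_1^2+3\varrho_*)^{-1}$. Choose $\varrho_*\le\frac12$ so that this is at least $100$.
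\end{proof}

The next lemma describes how a layer transmits independent noise. Its error is relative to the size of the noise, however small that is. We write $\Pi_V^\perp$ for the projection onto the orthogonal complement of a subspace $V$, and $\Pi_H^\perp$ if $V=\col H$ is the column space of a matrix.

\begin{lem}\label{lem:noise}
For every absolute constant $b$ there is an absolute constant $B=B(b)$ such that the following holds. Let $\Sigma$ be a state with all $\Sigma_{ii}\ge n^{-3}$, and let $0\preceq\Delta\preceq\Sigma$ with $\|\Delta\|\le n^{-B}$. Let $Z=Z^0+\Xi$, where $Z^0$ has $d$ independent $\mathcal N(0,\Sigma-\Delta)$ rows and $\Xi$ has $d$ independent $\mathcal N(0,\Delta)$ rows. Let $V\subset\R^d$ be a random subspace of dimension at most $n$, and let $\Xi$ be independent of $(Z^0,V)$. Then the matrix $H$ with rows $h(z_j)/\sqrt d$ satisfies, with overwhelming probability,
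\[
H\tp\Pi_V^\perp H\succeq\T(\Delta)-n^{-b}\|\Delta\|\,I .
\]
\end{lem}

\begin{proof}
We may assume $\sigma^2:=\|\Delta\|>0$. Write $z_j=z_j^0+\sigma\eta_j$. Call $j$ \emph{typical} if $\min_i|z^0_{ji}|\ge\sqrt\sigma$ and $|\eta_j|\le n$. This fails with probability at most $Cn^3\sqrt\sigma+e^{-n}$. For typical $j$, evaluate $\chi,D,P$ at $z_j^0$ and put
\[
\omega_j=\sqrt\chi\,|z_j^0|\le1,\qquad R_j=\sqrt\chi\,DP\eta_j .
\]
For other $j$ put $\omega_j=0$ and $R_j=0$. In a typical row no coordinate changes sign between $z^0_j$ and $z_j$. Taylor's formula therefore gives, for all $j$,
\[
\big|\sigma^{-1}\omega_j\big(h(z_j)-h(z_j^0)\big)-R_j\big|\le Cn^2\sqrt\sigma,\qquad|R_j|\le2n .
\]
Let $H^0$ have the rows $h(z_j^0)$, let $R$ have the rows $R_j/\sqrt d$, and let $V'=\operatorname{diag}(\omega_j)(V+\col H^0)$. For every unit vector $w$,
\begin{equation}\label{eq:dist}
\sigma^{-1}\dist(Hw,V)\ge\dist(Rw,V')-Cn^2\sqrt\sigma .
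\end{equation}

Condition on $Z^0$, on $V$ and on each $\eta_j$ up to its sign. Then $V'$ is fixed and has dimension at most $2n$, while the rows of $R$ carry independent random signs. Hoeffding's inequality in an orthonormal basis of $V'$ shows that the projection of $R$ onto $V'$ has norm at most $n^{-b-1}$, with overwhelming probability. Likewise, without conditioning, $\|R\tp R-\E R_1R_1\tp\|\le n^{-b-1}$ with overwhelming probability.

The matrix $\chi DP(\Delta/\sigma^2)PD$ has norm at most $3$. Its values at $z_j^0$ and $z_j$ differ by at most $Cn\sqrt\sigma$ if $j$ is typical. Also $\E[|\eta_j|^2;|\eta_j|>n]\le e^{-n}$. Hence
\[
\|\E R_1R_1\tp-\T(\Delta)/\sigma^2\|\le C(n^3\sqrt\sigma+e^{-n}).
\]
Squaring \eqref{eq:dist} costs another $Cn^3\sqrt\sigma$. The total error is below $n^{-b}$ for large $B$ and $n_0$.
\end{proof}

A state $\Sigma$ is the Gram matrix of the points $m_i=\Sigma^{1/2}e_i$. Call it \emph{$\Lambda$-spread} if
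\[
|\alpha m_i+\beta m_j|\ge|\alpha+\beta|/\Lambda\qquad\text{for all }i\ne j\text{ and }\alpha,\beta\in\R .
\]
Thus every line through two of the points keeps a distance $1/\Lambda$ from the origin. For a unit vector $w$ put $\delta(w)=(\E\langle w,h\rangle^2)^{1/2}\le1$.

\begin{lem}\label{lem:slice}
Let $\Sigma$ be $\Lambda$-spread. If $v\in\R^n$ satisfies $|v_i|\le M$ and $|v_i-v_j|\le M|m_i-m_j|$ for all $i,j$, then
\[
|\langle w,v\rangle|\le(n\Lambda)^CM\sqrt{\delta(w)}\qquad\text{for every unit vector }w.
\]
\end{lem}

\begin{proof}
Let $z,z'$ be independent with law $\mathcal N(0,\Sigma)$ and put $\psi(s)=\langle w,(z+sz')_+\rangle$. Then $\E|\psi(s)|\le\sqrt{1+s^2}\,\delta(w)$. The parallelogram spanned by $m_i$ and $m_j$ has area at least $|m_i-m_j|/\Lambda$. The variable $z_iz_j'-z_jz_i'$ is distributed as this area times the determinant of a standard Gaussian $2\times2$ matrix, and this determinant has a bounded density. Also $1/\Lambda\le|m_i|\le1$. So for $K=C\Lambda n^2$ there is a realization of $(z,z')$ such that, for all $i,j$,
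\begin{gather*}
K^{-1}\le|z_i'|\le K,\qquad|z_i|\le K,\qquad|z_i'-z_j'|\le K|m_i-m_j|,\\
|z_iz_j'-z_jz_i'|\ge|m_i-m_j|/K,\qquad\int_{|s|\le K^2+2}|\psi(s)|\,ds\le CK^4\delta(w).
\end{gather*}
The second derivative $\psi''$ is the signed measure with masses $w_i|z_i'|$ at the points $s_i=-z_i/z_i'\in[-K^2,K^2]$. These points satisfy $|s_i-s_j|\ge|m_i-m_j|/K^3$. Hence there is a $2MK^6$-Lipschitz function $\phi$, supported in $|s|\le K^2+1$, with $\phi(s_i)=v_i/|z_i'|$. Its mollification $\tilde\phi$ at a scale $\epsilon\le1$ satisfies $|\phi-\tilde\phi|\le CMK^6\epsilon$ and $|\tilde\phi''|\le CMK^6/\epsilon$. Therefore
\[
|\langle w,v\rangle|=\Big|\int(\phi-\tilde\phi)\,d\psi''+\int\tilde\phi''\psi\,ds\Big|\le CMK^6\big(\epsilon\sqrt nK+K^4\delta(w)/\epsilon\big).
\]
Take $\epsilon=\sqrt{\delta(w)}$, or let $\epsilon\to0$ if $\delta(w)=0$.
\end{proof}

From now on let $g=1+1/(2\sqrt n)$.

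\begin{prop}\label{prop:regular}
There is an absolute constant $A$ such that the following holds. Call a state \emph{regular} if $\lambda(\Sigma)\ge n^{-A}$ and $\Sigma_{ii}\ge n^{-3}$ for all $i$. With probability at least $1-N^{-4}$, all $\Sigma_l$ with $L/5\le l\le L$ are regular.
\end{prop}

\begin{proof}
The constant $A\ge\max\{1,B(1)\}$ is chosen in part 4 below. After that we choose $\epsilon_0=N^{-C}$ small enough. Put $\mu_l=\min\{\lambda(\Sigma_l),n^{-A}\}$ and $\varrho_l=1-\|\Sigma_l\|$. Given the first $l$ layers, the following events have overwhelming probability, by Hoeffding's inequality and Lemma \ref{lem:noise}. All expectations refer to $\Sigma_l$.
\begin{enumerate}
\item[(i)] $\|\Sigma_{l+1}-\Sigma_l^+\|\le\epsilon_0$ and $|\tau_{l+1}-\tau|\le\epsilon_0$.
\item[(ii)] For all $i,j$ and $s\in\{0,\frac1{4n}\}$, the fraction of rows of $Z_{l+1}$ with $u_i,u_j\le s$ is within $\epsilon_0$ of its expectation.
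\item[(iii)] If all $(\Sigma_l)_{ii}\ge n^{-3}$, then $H_{l+1}\tp H_{l+1}\succeq\mu_l(\T(G)-I/n)$.
\end{enumerate}
Assume that they hold for all $l<L$. Write $m_i$ and $m_i'$ for the points of $\Sigma_l$ and $\Sigma_{l+1}$. Note that $|\alpha m_i'+\beta m_j'|^2$ is at least the average of $(\alpha h_i+\beta h_j-(\alpha+\beta)\bar h)^2$ over the rows of $Z_{l+1}$.

\emph{1. The diagonal.} At least a third of the rows have $h_i=0$. By \eqref{eq:basic}, $(\Sigma_{l+1})_{ii}\ge1/(12n^2)\ge n^{-3}$ for all $l\ge0$.

\emph{2. If $l\ge1$ and $\varrho_l\ge N^{-7}$, then $\Sigma_{l+1}$ is $(n^2/\varrho_l)$-spread.} Suppose first that $\langle m_i,m_j\rangle\ge-\frac12|m_i||m_j|$. Then $\Prob(z_i,z_j\le0)\ge\frac16$, so (ii) and \eqref{eq:basic} give
\begin{equation}\label{eq:acute}
|\alpha m_i'+\beta m_j'|\ge|\alpha+\beta|/(6n).
\end{equation}
This case needs no assumption on $l$ or $\varrho_l$.

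For the other pairs, $\langle m_i,m_j\rangle<0$. If $\alpha\beta\le0$, then $|\alpha m_i+\beta m_j|^2\ge n^{-3}(\alpha^2+\beta^2)$. Lemma \ref{lem:gain} and (i) now give $|\alpha m_i'+\beta m_j'|\ge|\alpha+\beta|/n^2$.

If $\alpha\beta>0$, write $z=\gamma\xi+z^\perp$ with $\gamma=z_i/|m_i|$ and $\xi=\Sigma_le_i/|m_i|$. Then $z^\perp$ is independent of $\gamma$, $z_i^\perp=0$, $|\xi|^2\le\|\Sigma_l\|$ and $\E|z^\perp|^2\ge\varrho_l$. By the Paley--Zygmund inequality and symmetry, the event
\[
|\gamma|\le\sqrt{\varrho_l}/(8n),\qquad z_j^\perp\le0,\qquad|z^\perp|^2\ge\varrho_l/2
\]
has probability at least $c\sqrt{\varrho_l}/n$. It implies $u_i,u_j\le1/(4n)$. Every row with the latter property has $|\alpha h_i+\beta h_j-(\alpha+\beta)\bar h|\ge|\alpha+\beta|/(4n)$, so the claim follows from (ii).

\emph{3. The first layers.} The squared distances between the points of $\Sigma_0$ are at least $1/(nN^2)$. By Lemma \ref{lem:gain} and (i), all distances for $\Sigma_1,\Sigma_2,\Sigma_3$ are at least $N^{-2}$. Among any three points there is a pair to which \eqref{eq:acute} applies. So each of $\Sigma_1$ and $\Sigma_2$ has a principal $2\times2$ minor of size at least $(6nN^2)^{-2}\ge N^{-7}$. By interlacing, $\varrho_1,\varrho_2\ge N^{-7}$. Thus $\Sigma_2$ and $\Sigma_3$ are $N^9$-spread. For these two states, Lemma \ref{lem:slice} with $v=e_i$ and $M=N^2$ gives $\delta(w)\ge N^{-C}$ for every unit vector $w$. Since $w\tp\Sigma^+w\ge2\delta(w)^2$ on $\R^n_0$, we obtain $\lambda(\Sigma_3),\lambda(\Sigma_4)\ge N^{-C}$. Hence $\mu_3,\mu_4\ge\mu_*:=\min\{N^{-C},n^{-A}\}$, and we may assume $\epsilon_0\le\mu_*$.

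\emph{4. If $l\ge4$ and $\varrho_{l-1}>\varrho_*$, then $\lambda(\Sigma_{l+1})\ge g\mu_l$.} Here $\Sigma_l$ is $n^3$-spread. With probability at least $1-n^{-3}$, a vector $z\sim\mathcal N(0,\Sigma_l)$ satisfies $|z_i|\ge n^{-6}$ and $|z_i-z_j|\le n^6|m_i-m_j|$ for all $i,j$. In that case Lemma \ref{lem:slice} applies to $v=D\one$ with $M=n^{12}$. So for every unit vector $w\in\R^n_0$,
\[
\E\langle w,D\one\rangle^2\le n^C\delta(w)+n^{-2}.
\]
By symmetry, $\E[\chi|Dw|^2]=\kappa/2$. Hence there is an absolute constant $A'$ such that $\delta(w)\le n^{-A'}$ implies
\[
w\tp\T(G)w=\E\Big[\chi\Big(|Dw|^2-\frac1n\langle w,D\one\rangle^2-\langle w,h\rangle^2\Big)\Big]\ge\frac\kappa2-\frac1n .
\]
For such $w$, (i), (iii) and Lemma \ref{lem:gain} give
\[
w\tp\Sigma_{l+1}w\ge\mu_l\,\frac{\kappa/2-2/n}{\tau+\epsilon_0}\ge g\mu_l.
\]
For all other $w$ we have $w\tp\Sigma_{l+1}w\ge2n^{-2A'}-\epsilon_0\ge g\mu_l$, provided $A\ge2A'+1$.

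\emph{5. Conclusion.} If $\varrho_{l-1}\le\varrho_*$, two applications of Lemma \ref{lem:gain} and (i) give $\lambda(\Sigma_{l+1})\ge8\mu_{l-1}-2\epsilon_0$. This is at least $g^2\mu_{l-1}$ if $\mu_{l-1}\ge\mu_*$. Together with part 4, induction yields $\mu_l\ge\min\{n^{-A},g^{l-4}\mu_*\}$ for $l\ge4$. Thus $\Sigma_l$ is regular for $l\ge C\sqrt n\log N$.
\end{proof}

\section{Second step: nearby weights give separated representations}\label{sec:two}

We use the Carbery--Wright inequality \cite{CW} in the following form. If $Q$ is a polynomial of degree at most two in a Gaussian vector and $\E Q^2>0$, then $\Prob(|Q|\le\epsilon(\E Q^2)^{1/2})\le C\sqrt\epsilon$ for all $\epsilon>0$. It implies that one layer spreads a perturbation from any direction $v$ to any direction $w$.

\begin{lem}\label{lem:mix}
Let $\Sigma$ be regular, let $w\in\R^n$ and $v\in\R^n_0$ be unit vectors, and let $|w_i|\ge n^{-1/2}$. For $0<\eta<1$,
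\[
\Prob\big(z_i>0,\ |w\tp DPv|\le(\eta/n)^C\big)\le\eta .
\]
\end{lem}

\begin{proof}
Write $z=z^0+\sigma\gamma$ with $\gamma\sim\mathcal N(0,G)$ independent of $z^0$. We take $\sigma=(\eta/n)^{C}$ so small that $\sigma^2\le n^{-A}$ and that $D(z)=D(z^0)$ with probability at least $1-\eta/3$. Fix $z^0$ with $z^0_i>0$ and put $x=GD(z^0)w$. Some coordinate of $D(z^0)w$ is zero, so $|x|\ge|w_i|/\sqrt2$. If $D(z)=D(z^0)$, then
\[
|z|^2\,w\tp DPv=\langle x,v\rangle|z|^2-\langle x,z\rangle\langle v,z\rangle=:Q .
\]
As a polynomial in $\gamma$, $Q$ has the quadratic part $\sigma^2\gamma\tp M\gamma$, where $M=\langle x,v\rangle G-\frac12(xv\tp+vx\tp)$. The matrix $M$ has the eigenvalues $\frac12(\langle x,v\rangle\pm|x|)$ on $\R^n_0$. Hence $\E[Q^2\mid z^0]\ge\sigma^4|x|^2/2$. By Carbery--Wright, $|Q|\ge c\eta^2\sigma^2/\sqrt n$ except with probability $\eta/3$. Finally, $\Prob(|z|^2>3/\eta)\le\eta/3$.
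\end{proof}

Let $\Omega=\{z:1/n\le|z|\le n\}$. For every state, $\Prob(z\notin\Omega)\le n^{-1/2}+n^{-2}\le1/8$. Lemma \ref{lem:mix} with $\eta=1/8$ therefore provides a number $\theta=n^{-C}$, fixed from now on, such that
\begin{equation}\label{eq:theta}
\E\big[(w\tp DPv)^2;\,z\in\Omega\big]\ge n^2\theta
\end{equation}
for all regular states and all unit vectors $w\in\R^n$, $v\in\R^n_0$. Since $\chi\ge n^{-2}$ on $\Omega$, every $\Delta\succeq0$ with $\Delta\one=0$ satisfies
\begin{equation}\label{eq:irr}
\theta\,(\tr\Delta)\,I\preceq\T(\Delta)\preceq3\,(\tr\Delta)\,I .
\end{equation}
Call such a $\Delta$ \emph{round} if it is positive definite on $\R^n_0$ with condition number at most $3/\theta$. Let $\vol(\Delta)$ be the geometric mean of its $n-1$ eigenvalues on $\R^n_0$. Determinants also serve as potentials for linear BN networks in \cite{Meterez}. The next lemma is a variant of the capacity bounds of operator scaling \cite{Gurvits}.

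\begin{lem}\label{lem:det}
If $\Sigma$ is regular and $\Delta$ is round, then $\Delta'=G\T(\Delta)G$ is round and
\[
\vol(\Delta')\ge\Big(1-\frac{C\log n}{n}\Big)\frac\kappa2\,\vol(\Delta).
\]
\end{lem}

\begin{proof}
Roundness follows from \eqref{eq:irr}. Let $(v_j)$ and $(w_i)$ be orthonormal eigenbases of $\Delta$ and $\Delta'$ in $\R^n_0$, with eigenvalues $\alpha_j$ and $\alpha_i'$. Scale $\Delta$ so that $1\le\alpha_j\le3/\theta$. Then
\[
\frac2\kappa\,\alpha_i'=\sum_jM_{ij}\alpha_j,\qquad M_{ij}=\frac2\kappa\,\E[\chi\,(w_i\tp DPv_j)^2]\ge\frac\theta2 .
\]
The map $z\mapsto-z$ fixes $\chi$ and $P$ and replaces $D$ by $I-D$. Hence the row sums $R_i$ and the column sums $K_j$ of $M$ satisfy
\[
R_i\le\frac2\kappa\E[\chi|Dw_i|^2]=1,\qquad K_j\le\frac2\kappa\E[\chi|DPv_j|^2]=\frac1\kappa\E[\chi|Pv_j|^2]\le1 .
\]
The projections $G$ and $P$ have coranks one and two, so $\|GDP\|_F^2\ge\tr D-3$. This gives $\sum_{ij}M_{ij}\ge n-6$, that is, $\sum_i(1-R_i)=\sum_j(1-K_j)\le5$. By Jensen's inequality, and since $R_i\le1$ and $\log\alpha_j\ge0$,
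\[
\sum_i\log\frac{2\alpha_i'}{\kappa}\ge\sum_i\log R_i+\sum_jK_j\log\alpha_j\ge\sum_j\log\alpha_j-5\Big(1+\log\frac2\theta\Big)-5\log\frac3\theta .
\]
The last step uses $-\log x\le(1-x)(1-\log x)$ for $0<x\le1$. Divide by $n-1$.
\end{proof}

The loss $C\log n/n$ in this lemma is smaller than the gain of order $n^{-1/2}$ in Lemma \ref{lem:gain}. It remains to limit the damage done by the rare layers in which Lemma \ref{lem:noise} fails.

Call a $d\times n$ matrix with rows in $\R^n_0$ \emph{rich} if, for all unit vectors $w\in\R^n$ and $v\in\R^n_0$, at least $12n$ of its rows lie in $\Omega$ and satisfy $|w\tp DPv|\ge\theta$. If $\Sigma_l$ is regular, then $Z_{l+1}$ is rich with overwhelming probability. Indeed, apply Hoeffding's inequality to the $n^4$ coefficients of the biquadratic form in \eqref{eq:theta}. The average over the rows is then at least $2\theta$ for all $w,v$. Each term is at most one, so at least $\theta d$ terms are at least $\theta$.

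The proof of the next lemma is a net argument of the kind used for smallest singular values in \cite{RV}.

\begin{lem}\label{lem:tail}
Let $Z=Z^0+\sigma\gamma v\tp$, where $\sigma>0$, $v\in\R^n_0$ is a unit vector and $Z^0$ has rows in $\R^n_0$. Let $V\subset\R^d$ be a subspace of dimension at most $n$, and let $\gamma\sim\mathcal N(0,I_d)$ be independent of $(Z^0,V)$. Let $H$ have the rows $h(z_j)/\sqrt d$, and let $\zeta$ be the smallest eigenvalue of $H\tp\Pi_V^\perp H$. Then
\[
\E\big[(\sigma^2/\zeta)^{2n+2};\ Z\text{ is rich}\big]\le d^{Cn}.
\]
\end{lem}

\begin{proof}
Condition on $(Z^0,V)$. Since $4n+4<6n$, it suffices to show that
\begin{equation}\label{eq:smallball}
\Prob(Z\text{ is rich},\ d\zeta\le\eta^2\sigma^2)\le d^{Cn}\eta^{6n}\qquad\text{for }0<\eta\le\theta .
\end{equation}
Consider first one row. For a unit vector $w$, let $F(s)=\sigma^{-1}\langle w,h(z_j^0+\sigma sv)\rangle$. The line splits into at most $n+1$ intervals on which $D$ is constant. On each of them, $F'=w\tp DPv/|z|$ is an affine function of $s$ divided by $|z|^3$. So $F$ has at most $2n+2$ monotone pieces. A change of variables gives, for all $x\in\R$,
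\begin{equation}\label{eq:row}
\Prob\big(z_j\in\Omega,\ |w\tp DPv|\ge\theta/2,\ |F(\gamma_j)-x|\le3\eta\big)\le n^C\eta .
\end{equation}

By Markov's inequality, $\Prob(\max_j|\gamma_j|>1/\eta)\le d^{Cn}\eta^{6n}$, so we may discard this event. Let $R$ have the rows $(h(z_j)-h(z_j^0))/\sigma$, let $H^0$ have the rows $h(z^0_j)$, and let $V'=V+\col H^0$. On the event in \eqref{eq:smallball} there is a unit vector $w$ with $\dist(Rw,V')\le\eta$. Richness provides a set $J$ of $12n$ rows for this $w$. A subscript $J$ denotes restriction to these rows. By \eqref{eq:basic}, $\|R_J\|\le n^2/\eta$.

Fix an $(\eta^2/n^2)$-net of the unit sphere. For each $J$, fix an $\eta$-net of the ball of radius $n^2/\eta$ in $V'_J$. Since $\dim V'\le2n$, we need at most $(3n^2/\eta^2)^{3n}$ pairs $(w',x)$ of net points for each $J$. One of these pairs satisfies $|R_Jw'-x|\le3\eta$, and $|w'^{\intercal}DPv|\ge\theta/2$ in every row of $J$. The rows are independent, so \eqref{eq:row} and a union bound give the probability bound
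\[
d^{12n}\,(3n^2/\eta^2)^{3n}\,(n^C\eta)^{12n}\le d^{Cn}\eta^{6n}.\qedhere
\]
\end{proof}

We now turn to the parameters $\Theta(t)$ of Theorem \ref{thm:main}, with $k\in\{1,3n\}$, and write $Z_l(t)$, $H_l(t)$ and so on. Layer $l$ is \emph{good for $t$} if the network is defined up to this layer, $Z_l(t)$ is rich and $\Sigma_l(t)$ is regular. Let $\mathcal G(t)$ be the event that layers $\ell,\dots,L$ are good for $t$. We have shown that $\Prob(\mathcal G(0))\ge1-2N^{-4}$. The total variation distance between the laws of $\Theta(t)$ and $\Theta_0$ is at most $|t|$. Hence
\begin{equation}\label{eq:good}
\Prob(\mathcal G(t))\ge1-3N^{-4}\qquad\text{for all }t\in[-r,r]^k .
\end{equation}
Let $\zeta_l(t,t')$ be the smallest eigenvalue of $H_l(t')\tp\Pi^\perp_{H_l(t)}H_l(t')$. Then
\begin{equation}\label{eq:zeta}
|(H_l(t')-H_l(t))\xi|^2\ge\zeta_l(t,t')\,|\xi|^2\qquad\text{for all }\xi\in\R^n .
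\end{equation}
Put $q=n+1$.

\begin{prop}\label{prop:pair}
There are a number $\zeta_*=n^{-C}$ and an event $\mathcal A$, determined by $W_1,\dots,W_\ell$ and of probability at least $1-N^{-2}$, such that for all $t\ne t'$ in $[-r,r]^k$,
\[
\E\big[\zeta_L(t,t')^{-q};\ \zeta_L(t,t')<\zeta_*,\ \mathcal G(t'),\ \mathcal A\big]\le d^{Cn}e^{-qL/(5\sqrt n)}|t-t'|^{-2q}+e^{-\sqrt d}.
\]
\end{prop}

\begin{proof}
For fixed $t,t'$ both networks are defined almost surely. Mark the quantities belonging to $t'$ with a prime, and put
\[
S_l=Y_l'^{\intercal}\Pi_{Y_l}^\perp Y_l'.
\]
This is the conditional covariance of a row of $Z_{l+1}'$ given the same row of $Z_{l+1}$. Since $\col Y_l\subset\col H_l$,
\begin{equation}\label{eq:schur}
S_l\succeq(\tau_l')^{-1}\,G\,H_l'^{\intercal}\Pi_{H_l}^\perp H_l'\,G .
\end{equation}
Let $\varphi_l$ be the maximum of $\vol(\Delta)$ over all round $\Delta\preceq S_l$, and let $\varphi_l=0$ if there is no such $\Delta$. Then $\zeta_l\le\varphi_l\le\|S_l\|$.

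\emph{1. The perturbed layer.} In each of the $k$ selected neurons, a row $z$ of $Z_\ell(0)$ is replaced by $z+t_jv$. Here $v$ is a row of $Y_{\ell-1}$, and $1/(2n\sqrt d)\le|v|\le1$ by \eqref{eq:basic}. Let $\mathcal A$ be the event that $\Sigma_{\ell-1}$ and $\Sigma_\ell(0)$ are regular and that each selected neuron satisfies
\[
\min_i|z_i|\ge N^{-7},\qquad|z|\le N^2,\qquad|(Pv)_i|\ge N^{-C}|v|\ \text{ whenever }z_i>0 .
\]
Proposition \ref{prop:regular} and Lemma \ref{lem:mix}, with $w=e_i$ and $\eta=N^{-5}$, give $\Prob(\mathcal A)\ge1-N^{-2}$.

By \eqref{eq:size}, $r\le d^{-C}$ for any constant $C$ that we need. So on $\mathcal A$ no coordinate of $z+sv$ changes sign for $|s|\le r$. For a positive coordinate $i$, the derivative of $s\mapsto h_i(z+sv)$ keeps its sign and has size at least $d^{-C}$. Some other coordinate of $h$ stays zero. Hence the matrix $E=(H_\ell'-H_\ell)G$, which has only $k$ nonzero rows, satisfies $\|E\|_F\ge d^{-C}|t-t'|$.

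The rows of $H_\ell G$ have norm at most $d^{-1/2}$. Its Gram matrix is at least $(n^{-A-2}/4-k/d)G\succeq n^{-A-3}G$. Thus, if $x\in\R^d$ has at most $k$ nonzero entries, its projection onto $\col Y_\ell$ has squared norm at most $n^{A+3}k|x|^2/d\le|x|^2/2$. Applying this to the columns of $E$ gives $\tr S_\ell\ge\|E\|_F^2/2$. Therefore
\begin{equation}\label{eq:start}
\|S_\ell\|\ge d^{-C}|t-t'|^2\qquad\text{on }\mathcal A .
\end{equation}

\emph{2. One further layer.} Let $l\ge\ell$, condition on the first $l$ layers, and assume that layer $l$ is good for $t'$. For any $0\preceq\Delta\preceq S_l$ we can, on an enlarged probability space, write $Z_{l+1}'=Z^0+\Xi$, where $\Xi$ has independent $\mathcal N(0,\Delta)$ rows and is independent of $(Z^0,Z_{l+1})$. We use this with $V=\col H_{l+1}$ in two ways.

First let $\Delta=\|S_l\|vv\tp$, where $v$ is a top eigenvector of $S_l$. Lemma \ref{lem:tail} gives
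\begin{equation}\label{eq:crude}
\E\big[\zeta_{l+1}^{-2q};\ \text{layer }l+1\text{ is good for }t'\big]\le d^{Cn}\|S_l\|^{-2q}.
\end{equation}

Next define $b$ by $n^{-b}=\theta/n$, and put $s_*=\theta n^{-B(b)-1}$ and $s_l=\min\{\varphi_l,s_*\}$. If $s_l>0$, choose a round $\Delta\preceq S_l$ with $\vol(\Delta)=s_l$. Then $\|\Delta\|\le n^{-B(b)}$. By Lemma \ref{lem:noise}, \eqref{eq:irr} and Hoeffding's inequality, with overwhelming probability
\[
H_{l+1}'^{\intercal}\Pi_V^\perp H_{l+1}'\succeq(1-1/n)\,\T(\Delta)\qquad\text{and}\qquad\tau_{l+1}'\le\tau+1/n ,
\]
where $\T$ and $\tau$ belong to $\Sigma_l'$. On this event, \eqref{eq:irr}, \eqref{eq:schur} and Lemmas \ref{lem:gain} and \ref{lem:det} yield
\begin{equation}\label{eq:fine}
\varphi_{l+1}\ge g\,s_l\qquad\text{and}\qquad\zeta_{l+1}\ge\theta s_l .
\end{equation}

\emph{3. Iteration.} For $l>\ell$ let $U_l=\varphi_l^{-q}$ if $\mathcal A$ holds, layers $\ell,\dots,l$ are good for $t'$ and $\varphi_l<s_*$. Otherwise let $U_l=0$. By \eqref{eq:start} and \eqref{eq:crude},
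\[
\E U_{\ell+1}\le d^{Cn}|t-t'|^{-2q}.
\]
When \eqref{eq:fine} holds, $U_{l+1}\le g^{-q}U_l$. By Cauchy--Schwarz and \eqref{eq:crude}, the event that \eqref{eq:fine} fails contributes at most
\[
d^{Cn}e^{-d/N^C}(U_l+s_*^{-q})\le e^{-2\sqrt d}(U_l+1)
\]
to the conditional expectation of $U_{l+1}$. Hence
\[
\E U_{l+1}\le e^{-2q/(5\sqrt n)}\,\E U_l+e^{-2\sqrt d}.
\]
We iterate this $L-\ell-2\ge L/2-2$ times to bound $\E U_{L-1}$. Finally put $\zeta_*=\theta s_*$. The same argument with the second inequality in \eqref{eq:fine} bounds the expectation in the proposition by $(\theta^{-q}+1)\E U_{L-1}+e^{-2\sqrt d}$.
\end{proof}

\section{Third step: separated representations reach all labels}\label{sec:cover}

It is classical that a finite energy integral gives a random projection a continuous density, see \cite{Berman,PS}. We need this density to be positive on a prescribed ball. For this purpose we first tilt the measure so that two independent samples become nearly orthogonal after centering. The idea of removing correlations by a tilt of small entropy is taken from \cite{Eldan}.

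\begin{lem}\label{lem:cover}
Let $\zeta_*$ be as in Proposition \ref{prop:pair}. There is an absolute constant $B_1$ such that the following holds. Let $\mu$ be a probability measure on a compact set $T$, and let $H:T\to\R^{d\times n}$ be continuous with $\|H\|_F\le1$. Let $\zeta\ge0$ be a measurable function on $T^2$ with $|(H(t)-H(t'))\xi|^2\ge\zeta(t,t')|\xi|^2$ for all $\xi\in\R^n$. Suppose that $0\le\epsilon\le\frac12$ and
\[
\mathcal I:=\iint_{\zeta<\zeta_*}(\zeta+\epsilon^2)^{-q}\,d\mu\,d\mu\le\exp(-N^{B_1}).
\]
Then, with probability at least $1-N^{-2}$ over $a\sim\mathcal N(0,I_d)$,
\[
\min_{t\in T}|H(t)\tp a-y|\le N^{B_1}\sqrt\epsilon\qquad\text{for all }|y|\le N .
\]
\end{lem}

\begin{proof}
Put $\alpha=\zeta_*/5$ and $v_0=2N^2/\sqrt\alpha$. In part 3 we choose $R=N^C\ge2v_0$, depending only on $\zeta_*$ and $v_0$. Put
\[
R_1=n(\sqrt nR+v_0)/\sqrt\alpha,\qquad\eta=N^{-3}R_1^{-2}\le\zeta_*/20 .
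\]
After this we choose $\beta=N^C$ sufficiently large, and finally $B_1$.

\emph{1. The tilt.} Let $\Gamma\in\R^{d\times n}$ maximize
\[
\Gamma\mapsto\log\int e^{\langle\Gamma,H\rangle}d\mu-\frac{\|\Gamma\|_F^2}{2\beta},
\]
and let $\nu_0$ be the probability measure proportional to $e^{\langle\Gamma,H\rangle}\mu$. Put $K=H-\Gamma/\beta$. Comparing the maximum with the values at $0$ and at $\Gamma+M$ gives
\[
\frac{d\nu_0}{d\mu}\le e^{\langle\Gamma,H\rangle-\|\Gamma\|_F^2/(2\beta)}\le e^{\beta/2},\qquad\int e^{\langle M,K\rangle}d\nu_0\le e^{\|M\|_F^2/(2\beta)}\quad\text{for all }M.
\]
In particular $K$ has mean zero under $\nu_0$, so $\|\Gamma/\beta\|_F\le1$ and $\|K\|_F\le2$. Write $K=K(t)$ and $K'=K(t')$. A Chernoff bound for each entry of $K\tp K'$, with $t'$ fixed, gives
\[
\nu_0^{\otimes2}(\|K\tp K'\|>\eta)\le2n^2\exp\big(-\beta\eta^2/(8n^2)\big).
\]
Divide $T$ into at most $(9n/\eta)^{n^2}$ Borel sets, on each of which $K\tp K$ varies by at most $\eta$ in norm. Let $T_1$ be one of largest $\nu_0$-measure, let $\nu=\nu_0(\,\cdot\mid T_1)$, and let $Q_0$ be a value of $K\tp K$ on $T_1$. For large $\beta$,
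\begin{equation}\label{eq:nu}
\nu\le e^\beta\mu,\qquad\nu^{\otimes2}(\|K\tp K'\|>\eta)\le N^{-3}e^{-5R_1^2}.
\end{equation}
Since $\nu^{\otimes2}(\zeta<\zeta_*)\le e^{2\beta}\mathcal I<1$, some pair in $T_1$ has $\zeta\ge\zeta_*$. For this pair and every unit vector $w$, we have $\zeta_*\le|(K-K')w|^2\le4(w\tp Q_0w+\eta)$. Hence
\[
\alpha I\preceq Q:=Q_0+\epsilon^2I\preceq5I .
\]

For fixed $a$, let $\rho$ be the law of $K(t)\tp a+\epsilon\gamma$, where $t\sim\nu$ and $\gamma\sim\mathcal N(0,I_n)$ are independent. Its characteristic function is
\[
\hat\rho(\xi)=e^{-\xi\tp Q\xi/2}\,\Phi(\xi),\qquad\Phi(\xi)=e^{\xi\tp Q_0\xi/2}\int e^{\mathrm i\,\xi\tp K\tp a}\,d\nu ,
\]
and $\Phi$ is entire on $\mathbb C^n$.

\emph{2. Low frequencies.} Put $E=Q_0-K\tp K$ and $E'=Q_0-K'^{\intercal}K'$. Taking expectations over $a$ gives
\[
\E\Phi(\xi)=\int e^{\xi\tp E\xi/2}d\nu,\qquad\E|\Phi(\xi)|^2=\iint e^{\xi\tp E\xi/2+\bar\xi\tp E'\bar\xi/2+\xi\tp K\tp K'\bar\xi}\,d\nu\,d\nu .
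\]
By \eqref{eq:nu} and the choice of $\eta$, we obtain $\E|\Phi(\xi)-1|^2\le CN^{-3}$ for all complex $\xi$ with $|\xi|\le R_1$. The function $|\Phi-1|^2$ is subharmonic. So for $|\xi|\le R_1/n$ it is at most $(1-1/n)^{-2n}\le16$ times its average over the complex ball of radius $R_1$. Therefore, with probability at least $1-CN^{-3}$,
\begin{equation}\label{eq:low}
|\Phi(\xi)-1|\le\tfrac14\qquad\text{for all }\xi\in\mathbb C^n\text{ with }|\xi|\le R_1/n .
\end{equation}

\emph{3. High frequencies.} For real $\xi$ we have $\E|\hat\rho(\xi)|^2\le\iint e^{-(\zeta+\epsilon^2)|\xi|^2/2}d\nu\,d\nu$. Also $\int e^{-x|\xi|^2/2}|\xi|^{n+2}d\xi\le n^{Cn}x^{-q}$ for $x>0$. Apply Cauchy--Schwarz with the weight $|\xi|^{n+2}$, and treat $\zeta<\zeta_*$ and $\zeta\ge\zeta_*$ separately. This gives
\[
\E\Big(\int_{|\xi|>R/3}|\hat\rho(\xi)|\,d\xi\Big)^2\le N^{Cn}\big(e^{2\beta}\mathcal I+e^{-\zeta_*R^2/36}\big)\le e^{-2v_0^2}
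\]
for suitable $R$ and $B_1$. Hence, with probability at least $1-N^{-3}$,
\begin{equation}\label{eq:high}
\int_{|\xi|>R/3}|\hat\rho(\xi)|\,d\xi\le\tfrac16e^{-v_0^2/2}\qquad\text{and}\qquad|\Gamma\tp a/\beta|\le N^2 .
\end{equation}

\emph{4. Inversion.} Assume \eqref{eq:low} and \eqref{eq:high}. Then $\rho$ has a continuous density, given by $(2\pi)^n\rho(x)=\int e^{-\mathrm i\langle\xi,x\rangle}\hat\rho(\xi)\,d\xi$. Let $|x|\le2N^2$ and $v=|Q^{-1/2}x|\le v_0$. Substitute $\xi=Q^{-1/2}Os$, where $O$ is orthogonal and $O\tp Q^{-1/2}x=ve_1$. The cube $s\in[-R,R]^n$ contributes
\[
(\det Q)^{-1/2}\int_{[-R,R]^n}e^{-\mathrm ivs_1-s\tp s/2}\,\Phi(Q^{-1/2}Os)\,ds .
\]
Move the contour of $s_1$ to the segment $[-R,R]-\mathrm iv$. All arguments of $\Phi$ stay in the ball of \eqref{eq:low}. On the new segment the exponential factor equals $e^{-v^2/2-|\operatorname{Re}s|^2/2}$, which is positive. So this part of the integral has real part at least $\frac12(2\pi)^{n/2}e^{-v^2/2}$. The two vertical segments give at most $3v_0e^{-R^2/2}(2\pi)^{n/2}$ in absolute value. Since $\det Q\le(2\pi)^n$, the contribution of the cube has real part at least $\frac13e^{-v_0^2/2}$. Outside the cube, $|\xi|>R/3$. By \eqref{eq:high},
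\[
\rho(x)\ge\tfrac16(2\pi)^{-n}e^{-v_0^2/2}\ge e^{-N^C}.
\]

Apply this to $x=y-\Gamma\tp a/\beta$, and let $m=\min_t|H(t)\tp a-y|=\min_t|K(t)\tp a-x|$. If $\epsilon=0$, then $x$ lies in the support of $\rho$, so $m=0$. If $\epsilon>0$, then $e^{-N^C}\le\rho(x)\le\epsilon^{-n}e^{-m^2/(2\epsilon^2)}$, which gives $m\le N^{B_1}\sqrt\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\mu_0$ be the uniform distribution on $[-r,r]^k$, write $\zeta=\zeta_L(t,t')$, and put
\[
\mathcal I_0=\iint1_{\mathcal G(t')}\,1_{\zeta<\zeta_*}\,(\zeta+\epsilon^2)^{-q}\,d\mu_0(t)\,d\mu_0(t').
\]
Note that $\mu_0^{\otimes2}(|t-t'|\le xr)\le x^k$ for $x>0$.

In case (a), let $\epsilon=0$. Since $k=3n$ and $2q=2n+2$, we have $\iint|t-t'|^{-2q}d\mu_0\,d\mu_0\le4r^{-2q}$. Proposition \ref{prop:pair} gives
\[
\E[\mathcal I_0;\mathcal A]\le d^{Cn}e^{-qL/(30\sqrt n)}+e^{-\sqrt d}.
\]
In case (b), let $x=e^{-L/(120\sqrt n)}$ and $\epsilon=x^{1/(4q)}$. The pairs with $|t-t'|\le xr$ contribute at most $x\epsilon^{-2q}=\sqrt x$. Applying Proposition \ref{prop:pair} to the other pairs gives
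\[
\E[\mathcal I_0;\mathcal A]\le\sqrt x+d^{Cn}e^{-qL/(60\sqrt n)}+e^{-\sqrt d}.
\]
In both cases, \eqref{eq:size} with large $C_0$ makes the bound smaller than $\frac14N^{-2}\exp(-N^{B_1})$.

By Markov's inequality and \eqref{eq:good}, with probability at least $1-3N^{-2}$ the hidden weights satisfy
\[
\mathcal I_0\le\tfrac14\exp(-N^{B_1})\qquad\text{and}\qquad\mu_0\{t:\mathcal G(t)\text{ holds}\}\ge\tfrac34 .
\]
Fix such weights. Choose a compact set $T\subset\{t:\mathcal G(t)\text{ holds}\}$ with $\mu_0(T)\ge\frac12$, and let $\mu=\mu_0(\,\cdot\mid T)$. The map $H_L$ is continuous on $T$, and $a$ is independent of the hidden weights. By \eqref{eq:zeta}, Lemma \ref{lem:cover} applies. For $y\in[-N,N]^n$ we have $|y|/\sqrt{2n}\le N$. So by \eqref{eq:output}, with probability at least $1-4N^{-2}\ge1-1/N$ in total,
\[
\min_{t\in T}|\widehat f(\Theta(t))-y|\le\sqrt{2n}\,N^{B_1}\sqrt\epsilon\qquad\text{for all }y\in[-N,N]^n .
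\]
In case (a) the right-hand side is zero. In case (b) we have $\sqrt\epsilon=\exp(-L/(960q\sqrt n))$, so it is at most $\exp(-L/(1000\,n^{3/2}))$.
\end{proof}

\section{Comparison: without BN no optimum is nearby}\label{sec:plain}

Stability of the forward pass under small changes of the weights is known for widths polynomial in the depth, see \cite{ALS}. We give a short argument that also covers narrow networks.

\begin{proof}[Proof of Theorem \ref{thm:plain}]
By homogeneity, we may drop the factors $c_l$ and rescale $y$. Fix an input $x\ne0$. In this proof let $h_0=x$ and $h_l=(W_lh_{l-1})_+=D_lW_lh_{l-1}$, where the diagonal matrix $D_l$ marks the active neurons. For $1\le k\le l\le L$ put $J_{l,k}=D_lW_l\cdots D_{k+1}W_{k+1}$, with $J_{k,k}=I$. Except with probability $L(d+1)2^{-d}$, each layer has at least two active neurons. Expectations at layer $l$ are restricted to the event that this holds up to layer $l$.

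Fix $k$ and a unit vector $v$. Let $\alpha_l$ be the component of $|h_k|J_{l,k}v/|h_l|$ along $h_l/|h_l|$, and let $\beta_l$ be the norm of its orthogonal component. Suppose that layer $l+1$ has $m\ge2$ active neurons. By rotation invariance,
\[
\beta_{l+1}=\beta_l\,\chi_{m-1}/\chi_m,\qquad\alpha_{l+1}=\alpha_l+\beta_l\,\gamma/\chi_m .
\]
Here, given $m$ and the past, the chi variables $\chi_{m-1},\chi_m$ and the standard Gaussian $\gamma$ are independent. We have $\E|\gamma|\,\E\chi_m^{-1}\le\E\chi_{m-1}\,\E\chi_m^{-1}=1$. Hence $\E\beta_l\le1$ and $\E|\alpha_l|\le L$. Summing over a basis shows that $\|J_{l,k}\|\,|h_k|/|h_l|$ has expectation at most $d(L+1)$.

Thus for $M=(NdL)^C$, with probability at least $1-1/(8N)$,
\[
\|J_{l,k}\|\le M\frac{|h_l|}{|h_k|},\qquad|(W_lh_{l-1})_j|\ge\frac{|h_{l-1}|}M,\qquad|h_l|\ge\frac{|h_{l-1}|}M
\]
for all $j,k,l$, and $\|W_2\|,\dots,\|W_L\|,|a|\le M$. Let $\tilde\Theta$ be within distance $\delta=1/(16LM^4)$ of $\Theta_0$, and mark its quantities with a tilde. Suppose that the active neurons agree up to layer $l$ and that $|\tilde h_k|\le2|h_k|$ for $k<l$. Then
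\[
|\tilde h_l-h_l|=\Big|\sum_{k=1}^lJ_{l,k}D_k(\tilde W_k-W_k)\tilde h_{k-1}\Big|\le2LM^2\delta\,|h_l| .
\]
So $|\tilde h_l|\le2|h_l|$, and the pre-activations of layer $l+1$ change by at most $(2LM^3+2)\delta|h_l|\le|h_l|/(4M)$. They keep their signs. By induction from $l=0$, the same estimate holds for the output:
\begin{equation}\label{eq:stable}
|\langle\tilde a,\tilde h_L\rangle-\langle a,h_L\rangle|\le|h_L|/(4M).
\end{equation}

Some input $x_i$ is nonzero. For this input, $|\langle a,h_L\rangle-y_i|\ge|h_L|/M$ except with probability $1/M$. Together with \eqref{eq:stable}, this gives $f(\tilde\Theta)\ne y$.

Now let $y_i>0>y_j$. If $x_i$ or $x_j$ is zero, the corresponding output is always zero and there is nothing to prove. Otherwise apply \eqref{eq:stable} to both inputs, and put $v=|y_j|h_L(x_i)+y_ih_L(x_j)$. Both summands have nonnegative entries, so each has norm at most $|v|$. Except with probability $1/M$, we have $|\langle a,v\rangle|\ge|v|/M$. By \eqref{eq:stable}, the number $|y_j|f_i(\tilde\Theta)+y_if_j(\tilde\Theta)$ differs from $\langle a,v\rangle$ by at most $|v|/(2M)$, so it is not zero. Hence $f(\tilde\Theta)$ is not a multiple of $y$. The failure probabilities sum to less than $1/N$.
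\end{proof}

\begin{thebibliography}{99}
\bibitem{ALS} Z. Allen-Zhu, Y. Li and Z. Song. A convergence theory for deep learning via over-parameterization. \emph{ICML}, 2019.
\bibitem{BB} R. Balestriero and R. G. Baraniuk. Batch normalization explained. arXiv:2209.14778, 2022.
\bibitem{Berman} S. M. Berman. Local times and sample function properties of stationary Gaussian processes. \emph{Trans. Amer. Math. Soc.}, 137:277--299, 1969.
\bibitem{CW} A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$. \emph{Math. Res. Lett.}, 8:233--248, 2001.
\bibitem{DJB} H. Daneshmand, A. Joudaki and F. Bach. Batch normalization orthogonalizes representations in deep random networks. \emph{NeurIPS}, 2021.
\bibitem{DJ} J. Dannemann and G. Junike. Batch normalization does not improve initialization. arXiv:2502.17913, 2025.
\bibitem{Eldan} R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. \emph{Probab. Theory Related Fields}, 176:737--755, 2020.
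\bibitem{GRP} A. Giannou, S. Rajput and D. Papailiopoulos. The expressive power of tuning only the normalization layers. arXiv:2302.07937, 2023.
\bibitem{Gurvits} L. Gurvits. Classical complexity and quantum entanglement. \emph{J. Comput. System Sci.}, 69:448--484, 2004.
\bibitem{He} K. He, X. Zhang, S. Ren and J. Sun. Delving deep into rectifiers: Surpassing human-level performance on ImageNet classification. \emph{ICCV}, 2015.
\bibitem{IS} S. Ioffe and C. Szegedy. Batch normalization: Accelerating deep network training by reducing internal covariate shift. \emph{ICML}, 2015.
\bibitem{JDB} A. Joudaki, H. Daneshmand and F. Bach. On bridging the gap between mean field and finite width in deep random neural networks with batch normalization. arXiv:2205.13076.
\bibitem{Meterez} A. Meterez, A. Joudaki, F. Orabona, A. Immer, G. R\"atsch and H. Daneshmand. Towards training without depth limits: Batch normalization without gradient explosion. \emph{ICLR}, 2024.
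\bibitem{Nachum} I. Nachum, M. Bondaschi, M. Gastpar and A. Khina. Batch normalization decomposed. arXiv:2412.02843, 2024.
\bibitem{PS} Y. Peres and W. Schlag. Smoothness of projections, Bernoulli convolutions, and the dimension of exceptions. \emph{Duke Math. J.}, 102:193--251, 2000.
\bibitem{Piantadosi} S. T. Piantadosi. One parameter is always enough. \emph{AIP Advances}, 8:095118, 2018.
\bibitem{Poole} B. Poole, S. Lahiri, M. Raghu, J. Sohl-Dickstein and S. Ganguli. Exponential expressivity in deep neural networks through transient chaos. \emph{NeurIPS}, 2016.
\bibitem{RV} M. Rudelson and R. Vershynin. The Littlewood--Offord problem and invertibility of random matrices. \emph{Adv. Math.}, 218:600--633, 2008.
\bibitem{Santurkar} S. Santurkar, D. Tsipras, A. Ilyas and A. Madry. How does batch normalization help optimization? \emph{NeurIPS}, 2018.
\bibitem{Soleymani} A. Soleymani, R. Hosseinpourkhoshkbari, H. Daneshmand and P. Jaillet. On Lipschitz explosion in deep neural networks with normalization: Consequences for optimization and adversarial robustness. arXiv:2611.08775, 2026.
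\bibitem{XPS} L. Xiao, J. Pennington and S. S. Schoenholz. Disentangling trainability and generalization in deep neural networks. \emph{ICML}, 2020.
\bibitem{Yang} G. Yang, J. Pennington, V. Rao, J. Sohl-Dickstein and S. S. Schoenholz. A mean field theory of batch normalization. \emph{ICLR}, 2019.
\end{thebibliography}

\end{document}
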